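# Detecting LLM-Generated Tokens in Coauthored Text Against Every Language Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for localizing LLM-generated tokens in coauthored text assume a watermark, or a score whose mean differs between the two sources. Document-level detection becomes impossible once a model reproduces the distribution of human text. We prove that localization remains possible even then.

Let the author be drawn from any regular $d$-parameter family of finite-context language models, and let an arbitrary generator write the other tokens. Suppose that authorship switches at most $M$ times and that the author writes a majority, with a fixed margin, of every suffix. Then the minimax fraction of mislabeled tokens in a long document has exact order $\min\{1,\sqrt{M/d}\}$, with constants that do not depend on the family. The optimal detector sees one unlabeled document and knows neither the generator nor the author's parameter. It measures how much new information about the author each passage supplies. We also determine the cost of prompts, of selection among suggestions, and of earlier writing samples given to the generator.

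## 1 Introduction

Many documents are now written in turns by a person and a large language model (LLM), and readers want to know which parts came from whom. Lu et al. (2026) formulate this task at the token level. They smooth existing detection scores with an adaptive bandwidth and bound the error of the smoothed score. Their analysis rests on *score separability*: the score must have one mean on human tokens and another on LLM tokens.

Separability is an empirical property of current models. A model that exactly reproduces the distribution of human documents leaves every document-level detector at chance (Sadasivan et al., 2023). It is therefore natural to ask whether localization also depends on defects that better models will remove.

We show that it does not. A model may know the population of authors perfectly, but it must learn the *particular* author from text. Each human passage adds information about that author, whereas a generated passage can only reuse information that is already available. The detector can check which of the two occurred, because it sees the author's later writing and the generator did not.

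### 1.1 Related works

**Limits of document-level detection.** Varshney et al. (2020) and Chakraborty et al. (2023) quantify detection when the human and model distributions differ. Sadasivan et al. (2023) bound the AUC of every detector by $\frac12+\mathrm{TV}-\frac12\mathrm{TV}^2$, where TV is the total variation distance between the distributions. Schnell (2026) stresses that both sources form families of distributions. Our guarantee includes the case $\mathrm{TV}=0$.

**Localization under coauthoring.** Li et al. (2026) obtain minimax change-point localization for a fixed score with a given mean gap. Blanchet et al. (2026) derive phase transitions for localizing watermarks. These results, like those of Lu et al., assume a signal that separates the sources. Stylistic inconsistency within a document is the basis of intrinsic plagiarism detection (Meyer zu Eissen and Stein, 2006), and style representations detect current LLMs empirically (Rivera Soto et al., 2024). We know of no earlier localization guarantee that holds against all generators.

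**Forging samples.** The closest mathematical precedent is sample amplification. Axelrod et al. (2020, Proposition 1) show that a forger who leaves $n\lesssim d/\log d$ Gaussian samples unmodified cannot add even one without detection. Their verifier knows the true distribution and returns one global decision. Barni and Tondi (2018) study global tests with corrupted training data. Our detector must identify the forged observations, and must learn the true distribution from the same contaminated document.

### 1.2 Contributions

- **Methodology.** We introduce a score that measures the growth of a document's effective sample size. It is obtained by orthogonalizing blockwise style estimates in reading order, and it requires no labels.
- **Theory.** We prove that this score separates the sources for every generator, and that the resulting detector is minimax optimal up to constants in every regular population. A polynomial-time variant loses one logarithmic factor. We also show that the majority condition cannot be dropped.

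The results are asymptotic in the document length. We have not optimized the constants and report no experiments.

### 1.3 Organization

Section 2 sets up the model, Section 3 constructs the detector, and Section 4 states the guarantees. Section 5 discusses their scope. The Appendix contains all proofs.

## 2 Preliminaries

**Task and setting.** A document $X=(X_1,\dots,X_L)$ has tokens in a finite vocabulary. Its label sequence $C$ is fixed and unknown, with $C_t=0$ for a human token and $C_t=1$ for an LLM token. A detector returns labels $\widehat C(X)$.

**Human authors.** An author has a style $\theta\in\Theta\subset\mathbb R^d$. Each human token is drawn from $p_\theta(\cdot\mid X_{t-r},\dots,X_{t-1})$, whoever wrote the context. The context length $r$ is any fixed number, and a fixed padding precedes the first token. The detector knows the family $\{p_\theta\}$.

**Assumption 2.1 (Regular population).** *The set $\Theta$ is compact. Each $p_\theta(x\mid z)$ is positive and twice continuously differentiable in $\theta$ on a neighborhood of $\Theta$. Distinct styles give distinct kernels, and the stationary per-token Fisher information $J_\theta$ is positive definite. The style is drawn from a Lebesgue density $\pi$ carried by the interior of $\Theta$.*

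For example, one may add $\theta^\top\phi(x,z)$ to the logits of a fixed transformer, provided that no nonzero combination of the features depends on $z$ alone. Assumption 2.1 is in force throughout.

**Generators.** Let $X^0$ be an earlier text by the same author, possibly empty and hidden from the detector. A *generator* is any collection of kernels $q_t(\cdot\mid X^0,X_{<t})$, used at the positions with $C_t=1$. It may depend on $C$, $\pi$, the family and the detector, and it has unlimited computing power. Private randomness is allowed, since integrating it out gives kernels of the same form. We write $P^{C,q}$ for the joint law of $(\theta,X^0,X)$.

Let $Q$ be the law of an entirely human document, averaged over $\pi$. The *perfect LLM* is the generator $q_t=Q(\cdot\mid X_{<t})$, an exact Bayesian in-context learner in the sense of Xie et al. (2022). With this generator, the text up to the end of the first LLM segment has exactly the law of human text. Hence no left-to-right score $\Phi_t(X_{\le t})$ satisfies score separability for all label sequences.

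**Side information.** We allow any joint law $P\le e^BP^{C,q}$, where $B\ge0$. This covers a prompt of $B/\log 2$ bits that depends arbitrarily on $\theta$. It covers an author who chooses among suggestions, with at most $e^B$ possible sequences of choices. In both cases $q$ is the generator that makes the choice uniformly at random. It also covers producing up to $e^B$ versions of the document and submitting the one that best fools the detector.

**Minimax risk.** Fix an integer $M\ge2$, and fix $B\ge0$, $\varepsilon\in[0,1]$ and $\eta\in(0,1/4]$. Let $\mathcal P_L$ consist of the pairs $(C,P)$ such that:

1. $C$ has at most $M$ switches.
2. In every suffix of at least $\varepsilon L$ tokens, the human share is at least $1/2+\eta$.
3. $P\le e^BP^{C,q}$ for some generator whose sample $X^0$ has at most $\varepsilon L$ tokens.

Define
$$
\mathcal R_L(\widehat C)=\sup_{(C,P)\in\mathcal P_L}\frac1L\sum_{t=1}^LP(\widehat C_t\ne C_t),
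\qquad
\rho=\min\Big\{1,\sqrt{\frac{M+B}{d}}+\varepsilon\Big\}.
$$
We write $A$ for absolute constants and $A_\eta$ for constants that depend only on $\eta$. Their values may change from line to line.

## 3 Method

We first define a score that involves the unknown style, and then estimate it from the later part of the document.

**Blocks.** Put
$$
m=\lceil M+B+\varepsilon^2d\rceil,\qquad R=\lceil4m/\eta\rceil,\qquad \delta=c_0\eta,
$$
where $c_0>0$ is a sufficiently small absolute constant. Let $K=2^GR$, with $G\ge1$ the largest integer such that $K\le\delta\sqrt{md}$. If no such $G$ exists, label every token human. Otherwise $m\le K$, and
$$
K\ge\tfrac12\delta\sqrt{md},\qquad K\le d/64,\qquad K^2/d\le m,\qquad \varepsilon K\le m. \tag{1}
$$
Split the document into $K$ consecutive blocks whose lengths differ by at most one. Let $\widehat\theta_j\in\Theta$ maximize the likelihood of block $j$ given its preceding context, with ties broken by a fixed rule.

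Round the coordinatewise median of $\widehat\theta_1,\dots,\widehat\theta_K$ to the grid $L^{-1/4}\mathbb Z^d$. Let $\widehat J$ be the Fisher information at the rounded point, or the identity if that point is outside $\Theta$. Set
$$
W_j=\sqrt{L/K}\,\widehat J^{1/2}\widehat\theta_j,\qquad
\vartheta=\sqrt{L/K}\,\widehat J^{1/2}\theta .
$$
For a human block, $W_j$ is approximately $N(\vartheta,I_d)$. For any other block it may be arbitrary.

**The score.** Let $U_0=\{0\}$, and obtain the subspace $U_j$ by adjoining $\widehat\theta_j$ to $U_{j-1}$. If $\widehat\theta_j\in U_{j-1}$, adjoin instead the first standard basis vector outside $U_{j-1}$. Put $V_j=\widehat J^{1/2}U_j$, and let $e_j$ be the Gram–Schmidt unit vector in $V_j$ orthogonal to $V_{j-1}$. Define
$$
a_j=\langle\vartheta,e_j\rangle,\qquad D_j=\operatorname{dist}^2(\vartheta,V_j),\qquad n_j=d/D_j,\qquad S_j=n_j-n_{j-1}\ge0 .
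$$
Almost surely $D_j>0$, because $\theta$ has a density and $U_j$ ranges over finitely many proper subspaces.

An average of $n$ human blocks lies at squared distance about $d/n$ from $\vartheta$. Thus $n_j$ is the effective sample size of the first $j$ blocks, and $S_j$ is the contribution of block $j$. Since $D_{j-1}-D_j=a_j^2$,
$$
\frac{d\,a_j^2}{D_{j-1}^2}=\frac{S_j\,n_{j-1}}{n_{j-1}+S_j}. \tag{2}
$$

**Estimation from later text.** For $0\le g<G$, put $\nu_g=2^gR$. *Group* $g$ consists of blocks $K-2\nu_g+1,\dots,K-\nu_g$, and its *witnesses* are the last $\nu_g$ blocks. In particular, group $G-1$ is the first half of the document. For each witness $i$, form
$$
z_i=(\langle W_i,e_j\rangle)_{j\in\text{group }g}\in\mathbb R^{\nu_g}.
$$
For a human witness, $z_i$ is the group's coefficient vector $a=(a_j)$ plus approximately standard Gaussian noise. Most witnesses are human, so a robust mean recovers $a$.

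> **Algorithm 1: Generator-free token localization**
>
> **Input:** document $X$, family $\{p_\theta\}$, parameters $m$ and $\eta$, and a robust mean rule.
>
> 1. Compute $W_j$ and $e_j$ for $j=1,\dots,K$.
> 2. In each group, apply the robust mean rule to obtain the estimates $\widehat a_j$.
> 3. Set $\widehat D_j=d/K+\sum_{j\le i\le K/2}\widehat a_i^{\,2}$, where an empty sum is zero.
> 4. Label a block $j\le K-R$ human if $|\widehat a_j|\ge\widehat D_j/(30\sqrt d)$, and LLM otherwise. Label the last $R$ blocks human.
>
> **Output:** for each token, the label of its block.

We consider two robust mean rules. Each comes with an integer $k_g$, which will bound the number of badly estimated coefficients.

- **Median rule.** Let $k_g=\lceil m2^{-g/2}\rceil$. Average the $z_i$ over $R$ consecutive chunks of $2^g$ blocks, obtaining $\bar z_1,\dots,\bar z_R$. For each set of $k_g$ coordinates, fix a $1/2$-net of its unit sphere with at most $5^{k_g}$ points. Let $\mathcal N$ be the union of these nets. Choose $\widehat a$ to minimize
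$$\max_{v\in\mathcal N}\big|\langle v,\widehat a\rangle-\operatorname{med}_i\langle v,\bar z_i\rangle\big|.$$

- **Filter rule.** Let $k_g=m$, and start with weights $w_i=1$. Let $\bar z$ be the weighted mean of the $z_i$, and let $(\Lambda,v)$ be the top eigenpair of $\sum_iw_i(z_i-\bar z)(z_i-\bar z)^\top$. If $\Lambda\le144\nu_g/\eta$, return $\bar z$. Otherwise let $\mu$ be a weighted median of the $\langle v,z_i\rangle$ and put $\tau_i=(\langle v,z_i\rangle-\mu)^2$. Multiply each $w_i$ by $1-\tau_i/\max_{l:w_l>0}\tau_l$ and repeat. Return $0$ if all weights vanish.

Both rules adapt known estimators. The first follows Lugosi and Mendelson (2019). The second is the filter of Diakonikolas et al. (2019), whose breakdown point $1/2$ was established by Hopkins et al. (2020) and Zhu et al. (2022). Each round of the filter sets a weight to zero. Once the block estimates and $\widehat J$ are available, this version of Algorithm 1 therefore runs in time polynomial in $d$.

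## 4 Theory

We first prove that the score separates the sources (Theorem 4.1), and then bound the risk of the detector (Theorem 4.2). A matching lower bound follows (Theorem 4.4). All limits are taken as $L\to\infty$ with the other parameters fixed. Let $\mathcal H$ be the set of blocks written entirely by the human.

**Theorem 4.1 (Separation for every generator).** *Suppose that $K$ is defined, and let*
$$
\Gamma=\sum_{j\notin\mathcal H}S_j+\#\{j\in\mathcal H:S_j\le1/2\}.
$$
*Fix $0<x\le d/64$. Uniformly over pairs $(C,P^{C,q})\in\mathcal P_L$, with probability at least $1-2e^{-x}-o(1)$,*
$$
n_K<5K\qquad\text{and}\qquad\Gamma\le A(m+x).
$$

So all but $O(m)$ human blocks score above $1/2$, while all the other blocks together score $O(m)$. The proof never examines an LLM block. It combines two facts:

- Each human block raises the effective sample size by about one or more, whatever precedes it.
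- The final effective sample size cannot much exceed the amount of human text.

The human blocks therefore account for almost all of the total.

**Theorem 4.2 (Risk bound).** *With the median rule, Algorithm 1 satisfies*
$$
\limsup_{L\to\infty}\mathcal R_L(\widehat C)\le A_\eta\,\rho .
$$
*With the filter rule, the bound is $A_\eta\,\rho\log(e/\rho)$.*

**Corollary 4.3.**

- *(Perfect LLM) Against the perfect LLM, every test between entirely human and entirely generated documents has AUC $1/2$. In coauthored documents satisfying conditions 1 and 2 with $\varepsilon=0$, Algorithm 1 with the median rule has limiting error at most $A_\eta\sqrt{M/d}$.*
- *(Any LLM share) Drop condition 2, and suppose that the author afterwards appends $3L$ tokens unaided. Then the original document can be labeled with limiting error at most $A\rho$.*

The first part holds because both kinds of document have law $Q$. For the second, the extended document has at most $M+1$ switches and a human share of at least $3/4$ in every suffix.

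**Theorem 4.4 (Minimax lower bound).** *For every population satisfying Assumption 2.1,*
$$
\liminf_{L\to\infty}\ \inf_{\widehat C}\mathcal R_L(\widehat C)\ge\rho/200,
$$
*even if the detector knows $\pi$.*

Theorems 4.2 and 4.4 show that the limiting minimax risk has exact order
$$
\min\Big\{1,\sqrt{\frac{M+B}{d}}+\varepsilon\Big\}.
$$
The population enters only through its dimension. For fixed $\eta$, the risk vanishes along a sequence of problems if and only if $M+B=o(d)$ and $\varepsilon\to0$. One authorship switch and one nat of side information have the same cost, up to constants.

Finally, we explain why the majority condition concerns suffixes.

**Proposition 4.5 (Forking).** *Suppose that $C$ and $C'$ have no common human position after the first position where they differ. Then there are generators $q,q'$ such that $X$ has the same law under $P^{C,q}$ and $P^{C',q'}$.*

A concluding LLM passage can thus never be identified in the worst case, however large the overall human share. If the two sources alternate in equal turns, taking $C'=1-C$ forces an error of at least $1/2$ under one of the two labelings, for every $d$.

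## 5 Conclusion

Localization does not require a language model to have any statistical defect. In a regular population it is possible against all generators, with optimal error determined by the number of switches, the side information and the dimension of individual style.

The result assumes a known family, a style that stays fixed within the document, and switch positions that do not depend on the text. For a general family, it also needs blocks long enough for likelihood asymptotics to apply. Finite-length bounds for such families, drifting styles and empirical performance remain open.

## A Proof of Theorems

### A.1 Two auxiliary lemmas

**Lemma A.1.** *Let $\theta_n\to\theta\in\operatorname{int}\Theta$. Draw $n$ tokens from $p_{\theta_n}$, starting from an arbitrary context. Let $\ell_n$ be their log-likelihood, let $\widehat\theta$ maximize it, and put $\Delta_n=n^{-1/2}\nabla\ell_n(\theta_n)$. Then $\Delta_n\Rightarrow N(0,J_\theta)$ and, uniformly for bounded $h$,*
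$$
\ell_n(\theta_n+h/\sqrt n)-\ell_n(\theta_n)=h^\top\Delta_n-\tfrac12h^\top J_\theta h+o_P(1),
\qquad
\sqrt n(\widehat\theta-\theta_n)=J_\theta^{-1}\Delta_n+o_P(1).
$$

*Proof.* This is standard likelihood theory for finite Markov chains (Billingsley, 1961). The kernels are bounded below on $\Theta$, so the context chains are uniformly geometrically ergodic. The empirical $(r+1)$-gram frequencies therefore converge in probability to the stationary frequencies of $p_\theta$.

The function $\ell_n/n$ is linear in these frequencies. It converges uniformly, together with two derivatives, to a function with unique maximizer $\theta$ and Hessian $-J_\theta$ there. The score is a martingale with bounded increments, so the martingale central limit theorem applies. Taylor's formula gives both expansions. ∎

We may always pass to subsequences, because every claim bounds an upper or lower limit along an arbitrary sequence of labels and generators. Call $X^0$ and the human segments of $X$ the *human stretches*. There are at most $M+2$ of them, and we assume that each length divided by $L$ converges. Let $s$ be the sum of these limits, and suppose that $s>0$.

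Let $\bar\theta$ be the length-weighted average of the maximum likelihood estimates from the stretches with positive limit. Put $T_L=\sqrt L(\bar\theta-\theta)$. The next lemma is a weak Bernstein–von Mises statement, proved by the classical shift argument of Hájek and Le Cam (see van der Vaart, 1998). It does not use the majority condition.

**Lemma A.2.** *Under $P^{C,q}$, let $O_L$ be any statistic of $(X^0,X)$ with values in a fixed Euclidean space. If $(\theta,O_L,T_L)\Rightarrow(\theta,O,T)$, then*
$$T\mid(\theta,O)\sim N\big(0,(sJ_\theta)^{-1}\big).$$

*Proof.* Let $\Lambda_L(h)$ be the likelihood ratio of $(X^0,X)$ at $\theta+h/\sqrt L$ against $\theta$. The generator's factors cancel. Apply Lemma A.1 to each human stretch, conditionally on $\theta$ and the past. A stretch of length $o(L)$ is negligible, since its score has variance $o(L)$ and its Hessian is $o(L)$. We obtain $T\mid\theta\sim N(0,(sJ_\theta)^{-1})$ and, jointly with the other variables,
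$$
\Lambda_L(h)\Rightarrow\Lambda(h)=\exp\big(s\,h^\top J_\theta T-\tfrac s2h^\top J_\theta h\big).
$$
Both sides are nonnegative with mean one, so $\Lambda_L(h)$ is uniformly integrable.

For bounded, uniformly continuous $f$, a change of variables gives
$$
\mathbb E[f(\theta,O_L)\Lambda_L(h)]
=\int\pi(\theta-h/\sqrt L)\,\mathbb E_\theta f(\theta-h/\sqrt L,O_L)\,d\theta
=\mathbb Ef(\theta,O_L)+o(1).
$$
The last step uses continuity of translation in $L^1$. Hence $\mathbb E[\Lambda(h)\mid\theta,O]=1$ almost surely for all rational $h$. This identifies the conditional moment generating function of $T$. ∎

### A.2 Proof of Theorem 4.1

**Step 1: counting human blocks.** For $0\le g\le G$, the last $\nu_g=2^gR$ blocks contain at least $\varepsilon L$ tokens, by (1). Split them into $R$ chunks of $2^g$ blocks. At most $M\le\eta R/4$ chunks, and at most $M$ blocks, contain both labels. So for large $L$,
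$$
\text{a fraction at least }\tfrac12+\tfrac\eta2\text{ of these chunks, and of these blocks, is entirely human.} \tag{3}
$$
Pass to a subsequence on which $\mathcal H$ is constant, and put $N=sK$. By (1),
$$
N\le|\mathcal H|+M+\varepsilon K\le|\mathcal H|+2m,\qquad N\le2K. \tag{4}
$$

By (3) with $g=G$, the median of the block estimates is within $O_P(L^{-1/2})$ of $\theta$. Since $\theta$ has a density, the two round to the same grid point with probability tending to one. This is Le Cam's discretization device. We may therefore compute $\widehat J$ from the rounded value of $\theta$, here and in Section A.3. Then $\widehat J\to J_\theta$, and $V_j,e_j,n_j$ depend only on $\theta$ and the first $j$ blocks.

**Step 2: the total effective sample size.** Let $o_L$ be the Euclidean projection of $\sqrt L\,\bar\theta$ onto $U_K^\perp$. This statistic is tight, because for $j\in\mathcal H$ we have $\widehat\theta_j\in U_K$ and $\sqrt L(\bar\theta-\widehat\theta_j)=O_P(1)$. Moreover,
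$$
ND_K=s\operatorname{dist}^2\big(\widehat J^{1/2}(o_L-T_L),\ \widehat J^{1/2}U_K\big).
$$
Apply Lemma A.2, with $O_L$ consisting of $o_L$ and the projection matrix onto $U_K$. In the limit, $ND_K$ is conditionally a noncentral $\chi^2_{d-K}$ variable, so it stochastically dominates a central one. In particular, $n_K$ is tight.

Laurent and Massart (2000, Lemma 1) give $\mathbb P(\chi_k^2\le k-2\sqrt{kx})\le e^{-x}$. Here $K/d+2\sqrt{x/d}\le1/2$. Thus, in the limit, with probability at least $1-e^{-x}$,
$$
n_K\le\frac{N}{1-K/d-2\sqrt{x/d}}\le\min\Big\{4K,\ N+\frac{8K^2}{d}+4x\Big\}. \tag{5}
$$

**Step 3: the contribution of one block.** Let $u$ be the projection of $\vartheta$ onto $V_{j-1}^\perp$. Put
$$
\xi_j=W_j-\vartheta,\qquad y_j=u/\|u\|^2,\qquad \zeta_j=\|\xi_j\|^2/d-1-2\langle y_j,\xi_j\rangle .
$$
Note that $\|y_j\|^2=n_{j-1}/d$. The projection of $W_j$ onto $V_{j-1}^\perp$ equals $\gamma u+w$, where $\gamma=1+\langle y_j,\xi_j\rangle$, $w\perp u$ and $\|w\|\le\|\xi_j\|$. If this projection is nonzero, then
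$$
D_j=\frac{\|u\|^2\|w\|^2}{\gamma^2\|u\|^2+\|w\|^2},
\qquad
S_j=\frac{d\gamma^2}{\|w\|^2}\ge2\gamma-\frac{\|w\|^2}{d}\ge1-\zeta_j .
$$
If it is zero, then $\gamma=0$ and $S_j\ge0\ge1-\zeta_j$. Since $\sum_jS_j\le n_K$, we conclude that
$$
\Gamma\le\Gamma^*:=n_K-|\mathcal H|+\sum_{j\in\mathcal H}\psi_j,
\qquad \psi_j=\zeta_j+\mathbb I\{\zeta_j\ge1/2\}. \tag{6}
$$

**Step 4: fluctuations.** Along a further subsequence, $(\xi_j)_{j\in\mathcal H}$ and all the $e_j,y_j,n_j$ converge jointly in law. We keep the same symbols for their limits. Given $\theta$ and the past, the law of a human block depends only on its initial context. Lemma A.1 therefore gives the following property of the limit.

> **(F)** For $j\in\mathcal H$, the vector $\xi_j$ is $N(0,I_d)$ and is independent of the collection formed by $y_j$ and all the variables with index less than $j$.

Put $\kappa=4K/d\le1/16$. Condition on this collection, and suppose that $n_{j-1}\le4K$, so that $\|y_j\|^2\le\kappa$. For $0\le t\le d/4$,
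$$
\mathbb Ee^{t\zeta_j}=e^{-t}(1-2t/d)^{-d/2}\exp\Big(\frac{2t^2\|y_j\|^2}{1-2t/d}\Big)\le e^{2t^2/d+4\kappa t^2}\le e^{5\kappa t^2}.
$$
Taking $t=\kappa^{-1/2}$, we get
$$
\mathbb Ee^{\psi_j}\le\mathbb Ee^{\zeta_j}+2e^{-(t-1)/2}\mathbb Ee^{t\zeta_j}
\le e^{5\kappa}+2e^{11/2-1/(2\sqrt\kappa)}\le e^{A\kappa}.
$$
Successive conditioning now yields
$$
\mathbb E\exp\Big(\sum_{j\in\mathcal H}\psi_j\,\mathbb I\{n_{j-1}\le4K\}\Big)\le e^{AK^2/d}.
$$
By Markov's inequality, the sum in the exponent is at most $AK^2/d+x$ with probability at least $1-e^{-x}$. On the event (5), all its indicators equal one. Combining (1) and (4)–(6), the limit satisfies $n_K\le4K$ and $\Gamma^*<A(m+x)$ with probability at least $1-2e^{-x}$.

The function $\Gamma^*$ is upper semicontinuous, so the event $\{n_K<5K,\ \Gamma^*<A(m+x)\}$ is open. The portmanteau theorem completes the proof. ∎

### A.3 Proof of Theorem 4.2

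If $K$ is undefined, then $\rho$ is bounded below in terms of $\eta$ and there is nothing to prove. Otherwise $\sqrt{m/d}$ and $\rho$ agree up to absolute constants. We work under $P^{C,q}$ until the last step.

Put $\lambda=\sqrt d/(60K)$, so that $\lambda\sqrt m\ge1/(60\delta)$. Let $\|v\|_{(k)}$ be the Euclidean norm of the $k$ entries of $v$ that are largest in absolute value. Call group $g$ *accurate* if $\|\widehat a-a\|_{(k_g)}\le\lambda\sqrt{k_g}$.

**Lemma A.3.** *For either rule, $\limsup_L\mathbb P(\text{group }g\text{ is inaccurate})\le e^{-2R(g+1)}$.*

*Proof.* Write $k=k_g$ and $\nu=\nu_g$. For a human witness, $z_i-a=(\langle\xi_i,e_j\rangle)_j$. Every block in the group precedes every witness. By (F), these vectors are therefore independent $N(0,I_\nu)$ in the limit. The bad events below are closed, so it suffices to bound their probabilities in the limit.

*Median rule.* The bad event is that, for some $v\in\mathcal N$, at least $\eta R/2$ human chunks satisfy $|\langle v,\bar z_i-a\rangle|\ge\lambda\sqrt k/4$.

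Outside this event, (3) shows that every median is within $\lambda\sqrt k/4$ of $\langle v,a\rangle$. The minimizer then satisfies $|\langle v,\widehat a-a\rangle|\le\lambda\sqrt k/2$ for all $v\in\mathcal N$. The net property makes the group accurate.

For one vector and one chunk, the probability of such a deviation is at most
$$2\exp(-2^g\lambda^2k/32)\le2\exp\big(-2^{g/2}/(A\delta^2)\big).$$
Since $k\le R$, we have $|\mathcal N|\le(5e\nu/k)^k\le(5e2^g)^R$. A union bound over vectors and sets of chunks bounds the bad probability by
$$
(20e\,2^g)^R\exp\big(-\eta R\,2^{g/2}/(A\delta^2)\big).
$$
This is at most $e^{-2R(g+1)}$ when $c_0$ is small enough.

*Filter rule.* A standard Gaussian matrix with at most $\nu$ rows and $\nu$ columns has norm at least $4\sqrt\nu$ with probability at most $e^{-2\nu}$ (Davidson and Szarek, 2001). Note that $\nu\ge R(g+1)$. Outside this bad event,
$$
\sum_{i\in\mathcal H}\langle v,z_i-a\rangle^2\le16\nu\quad\text{for all unit vectors }v, \tag{7}
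$$
where sums run over witnesses.

We claim that the human witnesses always outweigh the others by at least $\eta\nu$. This holds initially by (3). If it holds at the start of a round, each closed side of the median $\mu$ carries human weight at least $\eta\nu/2$. Then (7) gives $(\mu-\langle v,a\rangle)^2\le32/\eta$. If the filter continues,
$$
\sum_{i\in\mathcal H}w_i\tau_i\le32\nu+\frac{64\nu}\eta\le\frac{72\nu}\eta<\frac\Lambda2\le\frac12\sum_iw_i\tau_i .
$$
The round thus removes less human weight than other weight, which proves the claim.

At termination, for every unit vector $v$,
$$
\eta\nu\langle v,\bar z-a\rangle^2\le2\sum_{i\in\mathcal H}w_i\big(\langle v,z_i-\bar z\rangle^2+\langle v,z_i-a\rangle^2\big)\le\frac{296\nu}\eta .
$$
So $\|\bar z-a\|\le18/\eta\le\lambda\sqrt m$, provided that $c_0\le1/1080$. ∎

**Counting errors.** Let $E$ be the number of blocks that contain a mislabeled token. Put $\Gamma'=\min\{\Gamma,K\}$ if $n_K<5K$, and $\Gamma'=K$ otherwise. We claim that
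$$
E\le R+M+1+\sum_g(k_g-1)+\sum_g\nu_g\,\mathbb I\{g\text{ inaccurate}\}+A_\eta\Gamma'. \tag{8}
$$
This is immediate if $\Gamma'>\eta K/4$, so suppose otherwise. Then $\Gamma'=\Gamma$ and $n_K<5K$. By (3), the first half contains at least $\eta K/2$ human blocks. At least $\eta K/4$ of them score above $1/2$, so $n_{K/2}\ge\eta K/8$. Therefore
$$
\frac d{5K}\le D_j\le\frac{8d}{\eta K}\qquad(K/2\le j\le K).
$$
Writing $D_j^*=d/K+\sum_{j\le i\le K/2}a_i^2$, we obtain $D_j^*/5\le D_{j-1}\le8D_j^*/\eta$ for all $j$.

Set aside the last $R$ blocks, the blocks that contain both labels, and the inaccurate groups. In each accurate group, also set aside the blocks with $|\widehat a_j-a_j|>\lambda$, of which there are at most $k_g-1$. Let $j$ be a remaining block.

If $j>K/2$, then $\widehat D_j=D_j^*$. If $j\le K/2$, the first half is accurate. Splitting its coordinates into sets of size at most $k_{G-1}$ gives
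$$
\sum_{i\le K/2}(\widehat a_i-a_i)^2\le K\lambda^2=\frac d{3600K}.
$$
The triangle inequality then gives $D_j^*/2\le\widehat D_j\le2D_j^*$. In both cases,
$$
\frac\eta{16}D_{j-1}\le\widehat D_j\le10D_{j-1},\qquad|\widehat a_j-a_j|\le\lambda\le\frac{\widehat D_j}{60\sqrt d}.
$$
There are two kinds of error.

- *An LLM block is labeled human.* Then $|a_j|\ge\eta D_{j-1}/(960\sqrt d)$, and (2) gives $S_j\ge(\eta/960)^2$. There are at most $A_\eta\Gamma$ such blocks.
- *A human block is labeled LLM.* Then $|a_j|<D_{j-1}/(2\sqrt d)$, and (2) forces $S_j\le1/2$ or $n_{j-1}\le1/2$. At most one block has both $S_j>1/2$ and $n_{j-1}\le1/2$. So there are at most $\Gamma+1$ such blocks.

This proves (8).

**Side information.** Since $\Gamma'\le K\le d/64$, integrating the tail bound of Theorem 4.1 gives
$$\limsup_L\mathbb E(\Gamma'-Am)_+\le Ae^{-m}.$$
Also, $\sum_g\nu_ge^{-2R(g+1)}\le e^{-m}$. Thus (8) and Lemma A.3 yield
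$$
\limsup_L\ \mathbb E\Big(E-A_\eta m-\sum_g(k_g-1)\Big)_+\le A_\eta e^{-m}.
$$
Passing to $P\le e^BP^{C,q}$ multiplies this expectation by at most $e^B\le e^m$. Hence, under $P$,
$$
\limsup_L\mathbb E\,E\le A_\eta m+\sum_g(k_g-1).
$$
The sum is at most $4m$ for the median rule, and at most $mG\le Am\log(e/\rho)$ for the filter rule. The token error is at most $E/K+o(1)$, and $m/K\le A_\eta\rho$ by (1). ∎

### A.4 Proof of Theorem 4.4

For laws of the text and $\beta\ge1$, write $H_\beta(P,P')=\int(dP-\beta\,dP')_+$. Thus $H_1$ is the total variation distance.

**Step 1: construction.** Fix $\sigma\in(0,1/2]$ and an integer $1\le k\le M/2$, and put $w=\lfloor\sigma L/(4k)\rfloor$. The document consists of a human prefix of $L-4kw$ tokens, then $k$ pieces of $w$ tokens, and a final human piece of $3kw$ tokens. For $\omega\in\{0,1\}^k$, piece $i$ is generated exactly when $\omega_i=1$. There are at most $M$ switches, and every suffix has human share at least $3/4$.

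The sample $X^0$ is empty. The generator computes the maximum likelihood estimate $\widehat\theta$ from the prefix and writes from $p_{\widehat\theta}$. Call the resulting law $P_\omega$.

Define $v^\omega\in\mathbb R^{k+1}$ by $v_i^\omega=(1-\omega_i)\sqrt{\sigma/(4k)}$ for $i\le k$, and $v^\omega_{k+1}=\sqrt{3\sigma/4}$. Let $G_\omega$ be the law of $d$ independent $N(0,\Sigma_\omega)$ vectors, where
$$\Sigma_\omega=I+v^\omega(v^\omega)^\top/(1-\sigma).$$

**Step 2: Gaussian comparison.** We show that
$$
\limsup_LH_\beta(P_\omega,P_{\omega'})\le H_\beta(G_\omega,G_{\omega'}). \tag{9}
$$
Let $P_*$ be the law under which the generator writes everything after the prefix. Put $h_L=\sqrt L\,J_{\widehat\theta}^{1/2}(\theta-\widehat\theta)$. Let $Z_{L,i}$ be the likelihood score of piece $i$ at $\widehat\theta$, multiplied by $J_{\widehat\theta}^{-1/2}$ and divided by the square root of its length.

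Apply Lemma A.1 under $P_*$, conditionally on the past. The $Z_{L,i}$ converge to independent standard Gaussian vectors $Z_i$. The likelihood ratio $\Lambda_\omega=dP_\omega/dP_*$ of $(\theta,X)$ satisfies
$$
\log\Lambda_\omega=\sum_{i=1}^{k+1}\Big(v_i^\omega\langle h_L,Z_{L,i}\rangle-\tfrac12(v_i^\omega)^2\|h_L\|^2\Big)+o_P(1).
$$
With $\varphi_L=\mathbb I\{P_\omega(X)>\beta P_{\omega'}(X)\}$, we have
$$H_\beta(P_\omega,P_{\omega'})=\mathbb E_*[\varphi_L(\Lambda_\omega-\beta\Lambda_{\omega'})].$$
Take a joint subsequential limit $(\varphi,Z,h)$. The pair $(\varphi_L,Z_L)$ is a statistic of the text. By Lemma A.2, $h\sim N(0,I_d/(1-\sigma))$ independently of $(\varphi,Z)$.

The limit of $\Lambda_\omega$ therefore has mean one, which gives uniform integrability. Its average over $h$ is the density of $G_\omega$ relative to the standard Gaussian law, evaluated at $Z$. The same holds for $\omega'$. Since $0\le\varphi\le1$, (9) follows.

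Suppose that $\omega$ and $\omega'$ differ in one coordinate. Then
$$
\|\Sigma_\omega-\Sigma_{\omega'}\|_F\le2\|v^\omega-v^{\omega'}\|\big(\|v^\omega\|+\|v^{\omega'}\|\big)\le2\sigma/\sqrt k .
$$
The symmetrized Kullback–Leibler divergence between $N(0,\Sigma)$ and $N(0,\Sigma')$ is $\frac12\operatorname{tr}[\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')]$. Both covariance matrices here dominate $I$, so
$$
\mathrm{KL}(G_\omega\,\|\,G_{\omega'})\le2d\sigma^2/k. \tag{10}
$$
Write $\mathcal R^*$ for the lower limit in the theorem.

**Step 3: the cost of switches.** Take $k=\lfloor M/2\rfloor\ge M/3$ and $\sigma=\frac12\min\{1,\sqrt{k/d}\}$. By (9), (10) and Pinsker's inequality, neighboring laws have total variation distance at most $1/2+o(1)$. Average over $\omega$, as in Assouad's lemma. Each token in the first $k$ pieces is then mislabeled with probability at least $1/4-o(1)$. Hence
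$$
\mathcal R^*\ge\sigma/16\ge\tfrac1{56}\min\{1,\sqrt{M/d}\}. \tag{11}
$$

**Step 4: the cost of side information.** Suppose that $B\ge8$. Take $k=1$, $\sigma=\frac14\min\{1,\sqrt{B/d}\}$ and $\beta=e^B/2$. Under $G_0$, the negative part of $\log(dG_0/dG_1)$ has mean at most one. Markov's inequality and (10) give
$$
H_\beta(G_0,G_1)\le G_0\Big(\log\frac{dG_0}{dG_1}>\log\beta\Big)\le\frac{B/8+1}{B-1}\le\frac27 .
$$
By (9), the measure $\mu=\min\{P_0,\beta P_1\}$ on texts has mass $|\mu|\ge1/2$ for large $L$.

Reweight the joint law $P_1$ by the factor $\mu(X)/(|\mu|P_1(X))\le e^B$. The resulting law is admissible with the labels $\omega=1$. Its text marginal dominates $\mu$, as does that of $P_0$. For each token of the first piece, the error probabilities under these two laws therefore sum to at least $1/2$. So $\mathcal R^*\ge\sigma/16$.

If $B<8$, then $B\le4M$ and we use (11). In both cases,
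$$
\mathcal R^*\ge\tfrac1{112}\min\{1,\sqrt{B/d}\}. \tag{12}
$$

**Step 5: the cost of $\varepsilon$.** Let $X^0$ have $\lfloor\varepsilon L/4\rfloor$ tokens. The generator copies it to the start of the document, and the human writes the rest. This pair is admissible, and the text has exactly the law $Q$ of an entirely human document. Thus $\mathcal R^*\ge\varepsilon/8$. Proposition 4.5 gives the same bound without $X^0$, using a concluding LLM passage of this length.

Together with (11) and (12), this yields $\rho\le(56+112+8)\mathcal R^*\le200\,\mathcal R^*$. ∎

### A.5 Proof of Proposition 4.5

The argument is a symmetrization of the kind used for causal jamming (Dey et al., 2013). Let $X^0$ be empty, and let $t$ be the first position where $C$ and $C'$ differ. Both generators write a fixed token wherever both labels equal one. At time $t$, each generator privately draws $\theta'$ from the posterior of $\theta$ given $X_{<t}$. From then on, it writes from $p_{\theta'}$ at the positions that are human under the other label sequence.

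The law of $(\theta,X_{<t})$ is the same in both cases. Given $X_{<t}$, the styles $\theta$ and $\theta'$ are independent and identically distributed. Exchanging them turns one construction into the other, so the two laws of $X$ coincide. ∎
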